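Claude

*Autonomous unpublished manuscript*

UDC 519.21

# STOCHASTIC APPROXIMATION PROCEDURE WITH IMPULSES AND MARKOV SWITCHING THAT HAS NO STATIONARY DISTRIBUTION

We study the continuous Robbins–Monro procedure under switching that may be null recurrent or transient. The regression function is Lipschitz with a scaling limit at infinity, the impulses are balanced and have an integrable tail bound, and the Cesàro-averaged system is globally exponentially stable. Gains are nonincreasing and $O(1/t)$. For a jump process with bounded rates, a gain that finds the roots of all such systems exists for every initial law if and only if the bounded harmonic functions are constant. For every Lévy switching process, any gain $a(t)=o(1/(t\log\log t))$ succeeds. This threshold is exact under Spitzer's condition when $ta(t)$ is eventually nonincreasing. For regenerative switching with any cycle law of infinite mean, we give a series test for regular gains, which is exact when the cycles carry fair signs.

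**Key words:** *stochastic approximation procedure, impulsive perturbation, null recurrence, Lévy process, harmonic function.*

**Introduction.** The continuous version of the Robbins–Monro stochastic approximation procedure (SAP) [1], with switching process $x(t)$ and impulsive errors $\eta(t)$, is

$$du(t)=a(t)\,[\,C(u(t),x(t))\,dt+d\eta(t)\,],\qquad u(t)\in\mathbb R^d. \tag{1}$$

Chabanyuk and Semenyuk [2] considered (1) for a jump process with generator

$$Q\varphi(x)=q(x)\int_X P(x,dy)\,[\varphi(y)-\varphi(x)], \tag{2}$$

whose embedded chain is uniformly ergodic with stationary law $\rho$. Following [3], they average $C$ over $\pi(dx)\propto\rho(dx)/q(x)$ and correct the Lyapunov function by means of the potential operator of $Q$.

Uniform ergodicity of the embedded chain does not make $\rho(dx)/q(x)$ a finite measure. This raises the question studied here: which property of the switching does the SAP actually need, and what replaces the condition $\int a^2<\infty$ when there is no stationary law?

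Recent convergence theorems for Markov noise [4; 5; 6] all average over a stationary law. The pathwise theory [7] needs none, but it takes the averaging of the noise as a hypothesis. Without stationarity that hypothesis can fail. If $x(t)$ is a simple random walk, $C(u,x)=\operatorname{sign}x-u$ and $a(t)=1/(1+t)$, then $u(t)$ has an arcsine limit law. A related example with constant gain is in [8, Section 5.4].

The closest positive results concern weighted means. For $C(u,x)=f(x)-u$ and $\eta=0$, equation (1) averages $f(x(t))$ with the weight $d\exp\int_0^t a$, and the gain $1/(t\log t)$ gives the logarithmic mean. Such means converge for the signs of symmetric random walks [9] and in almost sure central limit theory [10]. For normalized sums with finite variance, Hörmann [11] showed that much heavier weights are allowed, with the boundary on the scale of powers of $\log\log t$. Theorem 2 below gives an exact threshold with no moment assumption on the walk, and it applies to nonlinear systems with impulses. Theorems 1 and 3 treat general jump switching and null recurrent switching.

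**Impulses and Averaged System.** Let $x(t)$ be a measurable process in a standard Borel space $X$, with a fixed initial law. For bounded measurable $f$ put

$$\Pi f=\lim_{T\to\infty}\frac1T\int_0^T Ef(x(t))\,dt$$

whenever the limit exists. This involves expectations only, and the time averages of $f(x(t))$ may still diverge.

Given the path of $x$, the process $\eta$ is the sum of the jumps of a Poisson measure with intensity $\Gamma(dv;x(t))\,dt$. Put

$$b(x)=\int v\,\Gamma(dv;x),\qquad \bar\Gamma(y)=\sup_x\Gamma(\{|v|>y\};x).$$

The system $(C,\Gamma)$ is called *admissible* if the following conditions hold.

*A1.* $|C(u,x)-C(u',x)|\le L|u-u'|$ and $|C(0,x)|\le L$. Moreover, $C(ru,x)/r$ converges as $r\to\infty$, uniformly in $x\in X$ and $|u|\le1$.

*A2.* $\int_0^\infty\bar\Gamma(y)\,dy<\infty$.

*A3.* $\widehat C(u)=\Pi C(u,\cdot)$ exists for every $u$, and $\Pi b=0$.

*A4.* The flow $\Phi_t$ of $\dot u=\widehat C(u)$ satisfies $|\Phi_t(u)-u_0|\le Ke^{-ct}|u-u_0|$ for some root $u_0$ and some $K,c>0$.

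For example, let $x(t)$ be a centred random walk on the line with finite positive variance, and let the limits $C(u,\pm\infty)$ exist. Then $\widehat C(u)$ is their half-sum.

A *gain* is a nonincreasing function $a:[0,\infty)\to(0,\infty)$ with

$$\int_0^\infty a(t)\,dt=\infty,\qquad \sup_t\,t\,a(t)<\infty .$$

Every gain satisfies both Robbins–Monro conditions. A gain is *universal* for $x$ if $u(t)\to u_0$ almost surely for every admissible system and every $u(0)$.

The small parameter $\varepsilon$ of [2] is removed by a change of time, which replaces $a(t)$ by $\varepsilon^4a(\varepsilon^4t)$ and multiplies the impulses by $\varepsilon^{-1}$. The thresholds in Theorem 2 and the Corollary are therefore the same for all $\varepsilon>0$.

**Behaviour of the Procedure.** We first determine when the root can be found at all.

**Theorem 1.** Let $x(t)$ have the generator (2) with bounded $q$. The following are equivalent.

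(a) Every bounded measurable solution of $Q\varphi=0$ is constant.

(b) For every initial law there is a universal gain.

(c) For every initial law there is an estimator, based on the observations $(x(s),C(\cdot,x(s)),\eta(s))$, $s\le t$, that converges in probability to $u_0$ for every admissible system.

In Theorem 1 the gain depends on the process. For Lévy processes, one gain serves them all.

**Theorem 2.** (a) Let $x(t)$ be any Lévy process in a Euclidean space. More generally, let it be a Markov process, possibly inhomogeneous, such that the maximal correlation of $x(t)$ and $x(2t)$ is at most some $\varrho<1$ for all large $t$. Then a gain is universal whenever

$$t\,a(t)\log\log t\to0. \tag{3}$$

(b) Let $x(t)$ be a Lévy process with a coordinate $y(t)$ satisfying Spitzer's condition

$$\frac1T\int_0^TP\{y(t)>0\}\,dt\to p\in(0,1).$$

Let $a$ be a gain with $ta(t)$ eventually nonincreasing. If (3) fails, there is a scalar linear admissible system with $P\{u(t)\to u_0\}=0$.

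Spitzer's condition holds for every nonzero coordinate that is symmetric, or centred with finite variance.

Next let $x(t)$ be *regenerative*: times $0=T_0<T_1<\dots$ cut its path into independent, identically distributed cycles, with lengths $\tau_k$ distributed as $\tau$. We assume $E\tau=\infty$. Every null recurrent chain on a countable space, started at a point, is of this kind. So is the process (2), started from $\rho$, when $P(x,\cdot)=\rho$ and $\int\rho(dx)/q(x)=\infty$.

Put $m(t)=E\min(\tau,t)$. The function $t/m(t)$ increases continuously from $1$ to $\infty$. For $j\ge1$ define $s_j,p_j,g_j$ by

$$\frac{s_j}{m(s_j)}=2^j,\qquad p_j=2^jP\{\tau>s_j\},\qquad g_j=\int_{s_j}^{s_{j+1}}a(t)\,dt .$$

The gain is *regular* if $g_i\le K_0g_j$ for all $i\ge j$ and some constant $K_0$.

The process is *two-sided* if there are a bounded function $f$ and independent fair signs, one for each cycle and independent of the cycle lengths, such that

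$$\int_0^t[f(x(s))-\xi(s)]\,ds=o(t)\quad\text{a.s.} \tag{4}$$

Here $\xi(s)$ is the sign of the cycle containing $s$. A null recurrent birth and death chain on $\mathbb Z$ that is symmetric about its starting point is two-sided. So is the example with $P(x,\cdot)=\rho$, if $X$ splits into two halves of equal mass on which $q$ has the same law.

**Theorem 3.** Let $x(t)$ be regenerative with $E\tau=\infty$, and let the gain be regular. The condition

$$\sum_{j\ge1}p_j\,e^{-\delta/g_j}<\infty\quad\text{for every }\delta>0 \tag{5}$$

holds if and only if $\Delta_k:=\int_{T_{k-1}}^{T_k}a(t)\,dt\to0$ almost surely. Under (5) the gain is universal. If (5) fails and the process is two-sided, there is a scalar linear admissible system with $P\{u(t)\to u_0\}=0$.

**Corollary.** Let $l(t)$ be nondecreasing, and let the gain have the following form for large $t$. Then it is regular, and (5) is equivalent to the condition in the last column.

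| $P\{\tau>t\}$ | $a(t)$ | Condition |
|---|---|---|
| $\sim ct^{-\alpha}$, $0<\alpha<1$ | $1/(t\,l(t))$ | $l(t)/\log\log t\to\infty$ |
| $\sim c/t$ | $1/(t\,l(t))$ | $l(t)/\log\log\log t\to\infty$ |
| $\sim c/\log t$ | $1/(t\,l(t)\log t)$ | $l(t)/\log\log\log t\to\infty$ |

The proofs begin with a reduction to weighted averages. This step is the ODE method of [7], with a scaling limit used as in [4; 6]. Theorem 2 then rests on the maximal correlation bound of Dembo, Kagan and Shepp [12]. In Theorem 3 a potential weighted by the gain replaces the potential operator. The function $t/m(t)$ and the decisive role of one long cycle go back to Kesten [13] and Erickson [14].

Below, $K$ and $c$ are positive constants that may change from line to line.

**Lemma 1.** (a) Let $Z$ be right-continuous and of locally bounded variation, with $Z(t)=o(t)$. Then, as $s\to\infty$ and uniformly in $t\ge s$,

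$$\int_{(s,t]}a\,dZ=o\Big(1+\int_s^ta\Big).$$

(b) Under A2, $M(t):=\eta(t)-\int_0^tb(x(s))\,ds$ is $o(t)$ almost surely.

**Proof.** (a) Suppose $|Z(y)|\le\epsilon y$ for $y\ge s$. For $0<\lambda<a(s)$, the set $\{a>\lambda\}\cap(s,t]$ is an interval with left end $s$ and some length $y_\lambda$. The increment of $Z$ over it is at most $\epsilon(2s+y_\lambda)$ in norm. Integration in $\lambda$ gives the bound $\epsilon(2sa(s)+\int_s^ta)$.

(b) The jumps with $|v|>1+t$ are finite in number, since their expected number is at most $\int\bar\Gamma$. The density of their compensator is at most $(1+t)\bar\Gamma(1+t)+\int_{1+t}^\infty\bar\Gamma$, which tends to zero. For the other jumps,

$$\int_0^\infty\frac{dt}{(1+t)^2}\int_0^{1+t}2y\,\bar\Gamma(y)\,dy\le2\int_0^\infty\bar\Gamma(y)\,dy<\infty .$$

The martingale convergence theorem and Kronecker's lemma finish the proof. ∎

For $\ell\in(0,1]$ define $t_n$ by $\int_0^{t_n}a=n\ell$. The intervals $W_n=[t_n,t_{n+1})$ are called *windows*.

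**Lemma 2.** (a) A gain is universal if, for every $\ell\in(0,1]$ and every bounded $f$ with $\Pi f=0$,

$$\int_{W_n}a(t)f(x(t))\,dt\to0\quad\text{a.s.} \tag{6}$$

(b) Let $f$ be bounded with $\Pi f=0$. Suppose that almost surely there are $\delta>0$ and intervals $I$, arbitrarily far out, with

$$\int_Ia\ge\delta,\qquad\Big|\int_Ia(t)f(x(t))\,dt\Big|\ge\delta\int_Ia .$$

Then $P\{u(t)\to0\}=0$ for the admissible system $C(u,x)=f(x)-u$, $\Gamma=0$.

**Proof.** (a) We may take $u_0=0$. By A1–A3, the functions

$$f_u=\frac{C(u,\cdot)+b-\widehat C(u)}{1+|u|}$$

satisfy $\Pi f_u=0$ and form a totally bounded set in the supremum norm. Indeed, on a ball they depend on $u$ in a Lipschitz way, and outside a large ball they are uniformly close to a Lipschitz function of $u/|u|$. Hence (6) and Lemma 1 give, almost surely for all large $n$,

$$\sup_u\Big|\int_{W_n}a(t)f_u(x(t))\,dt\Big|\le\ell^2,\qquad \sup_{t_n\le t\le t_{n+1}}\Big|\int_{(t_n,t]}a\,dM\Big|\le\ell^2 .$$

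Put $z_n=u(t_n)$. Gronwall's inequality gives $|u(t)-z_n|\le K\ell(1+|z_n|)$ on $W_n$. Freezing $u$ at $z_n$ in (1), we obtain

$$|z_{n+1}-\Phi_\ell(z_n)|\le K\ell^2(1+|z_n|),$$

where $K$ does not depend on $\ell$.

With $c$ from A4, let $V(u)=\sup_{t\ge0}e^{ct/2}|\Phi_t(u)|$. The supremum may be restricted to a fixed bounded interval, so $V$ is Lipschitz. Also $V(u)\ge|u|$ and $V(\Phi_\ell(u))\le e^{-c\ell/2}V(u)$. Therefore

$$V(z_{n+1})\le(e^{-c\ell/2}+K\ell^2)V(z_n)+K\ell^2 .$$

For small $\ell$ this yields $\limsup|u(t)|\le K\ell$. Let $\ell\to0$ along a sequence.

(b) Equation (1) gives $\int_s^taf=u(t)-u(s)+\int_s^tau$. If $u(t)\to0$, the right side is $o(1+\int_s^ta)$, contrary to the hypothesis. ∎

The next bound is of a known type for chains with a spectral gap; see [15]. We need it for chains whose marginal laws change.

**Lemma 3.** Let $Y_1,\dots,Y_n$ be a Markov chain whose consecutive terms have maximal correlation at most $\varrho<1$. Choose $\theta_*\in(0,1]$ with $\lambda:=\varrho e^{\theta_*}<1$. If $Eh_j(Y_j)=0$ and $|h_j|\le\theta_j\le\theta_*$, then

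$$E\exp\sum_jh_j(Y_j)\le\exp\Big(\frac5{1-\lambda}\sum_j\theta_j^2\Big).$$

**Proof.** Let $Y_0$ be constant. Denote by $\alpha_j$ and $\beta_j$ the mean and standard deviation of

$$\phi_j=E\Big[\exp\sum_{i>j}h_i(Y_i)\,\Big|\,Y_j\Big].$$

Then $\alpha_n=1$, $\beta_n=0$ and $\phi_{j-1}=E[e^{h_j(Y_j)}\phi_j\mid Y_{j-1}]$. Since $|e^{h_j}-1|\le2\theta_j$ and $Ee^{h_j(Y_j)}\le1+\theta_j^2$,

$$\alpha_{j-1}\le(1+\theta_j^2)\alpha_j+2\theta_j\beta_j,\qquad\beta_{j-1}\le2\theta_j\alpha_j+\lambda\beta_j .$$

Put $\kappa_0=0$ and $\kappa_j=\lambda\kappa_{j-1}+2\theta_j$. It follows that

$$\alpha_{j-1}+\kappa_{j-1}\beta_{j-1}\le(1+\theta_j^2+2\theta_j\kappa_{j-1})(\alpha_j+\kappa_j\beta_j).$$

Iterate this inequality and use $\sum\theta_j\kappa_{j-1}\le2(1-\lambda)^{-1}\sum\theta_j^2$. ∎

The next two lemmas use the hypotheses of Theorem 3. Call $[s_j,s_{j+1})$ *block* $j$, and set $s_0=0$, $p_0=1$. The definitions give

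$$s_{j+1}\ge2s_j,\qquad p_j\le1,\qquad p_{j+1}\le2p_j .$$

For $j\ge2$ put

$$\gamma_j=\sup_{i\ge j-1}g_i\le K_0g_{j-1},\qquad\tilde p_j=\sum_{i\ge0}2^{-|i-j|/2}p_i\le K .$$

We write $E_{k-1}$ for expectation given the first $k-1$ cycles.

**Lemma 4.** (a) If $T_{k-1}$ lies in block $j\ge2$, then

$$E_{k-1}\big[\Delta_k^2\,e^{\Delta_k/(4\gamma_j)}\big]\le K\gamma_j^2\,2^{-j}\tilde p_j. \tag{7}$$

(b) For such a cycle put $\zeta_k=\min(\tau_k/s_{j+1},1)$. Then $E_{k-1}\zeta_k=2^{-j-1}$. The sum of the $\zeta_k$ over the cycles starting in block $j$ is at most $2$, and the expected number of these cycles is at most $2^{j+2}$.

(c) Under (5), $\gamma_j\to0$ and $\sum_j\tilde p_je^{-\delta/\gamma_j}<\infty$ for every $\delta>0$.

**Proof.** (a) The event $s_i<\tau_k\le s_{i+1}$ has probability at most $2^{-i}p_i$. Monotonicity of $a$ gives $a(s_j)\le g_{j-1}/(s_j-s_{j-1})\le2\gamma_j/s_j$. So if $i<j$, then $\Delta_k\le4\cdot2^{i-j}\gamma_j$ on this event. If $i\ge j$, then $T_k\le s_{i+2}$, and so $\Delta_k\le(i-j+2)\gamma_j$. Summing over $i$ gives (7), because $1/4<\frac12\log2$.

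(b) The first claim is the definition of $s_{j+1}$. All the cycles in question except the last lie inside the block, which gives the second. Taking expectations gives the third.

(c) We have $1-m(s_j)/m(s_{j+1})\le2p_j$. Since $m$ is unbounded, $\sum p_j=\infty$. Condition (5) and $p_j\le2p_{j-1}$ give $\sum p_je^{-\delta/\gamma_j}<\infty$ for every $\delta>0$. Hence the nonincreasing sequence $\gamma_j$ tends to zero.

Put $r_j=\lceil1/\gamma_j\rceil$. It remains to bound $\sum_{i,j}2^{-|i-j|/2}p_ie^{-\delta r_j}$. The terms with $i\le1$ are summable. The terms with $r_i\le r_j$ contribute at most $K\sum_ip_ie^{-\delta r_i}$. If $r_i>r_j=r$, then $j\le J<i$, where $J$ is the last index with $r_J=r$. For each $r$ these terms contribute at most $Ke^{-\delta r}$. ∎

**Lemma 5.** If (5) holds, then $\Delta_k\to0$ almost surely. Otherwise $\limsup\Delta_k>0$ almost surely.

**Proof.** By Lemma 4(a, b), the expected number of cycles that start in block $j$ and have $\Delta_k>\delta$ is at most $K\delta^{-2}\tilde p_je^{-\delta/(4\gamma_j)}$. Under (5) this is summable by Lemma 4(c), which proves the first claim.

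Now let the series (5) diverge for some $\delta$. The integers $n_i=\lceil\delta/\gamma_{i+1}\rceil$ are nondecreasing, and $\sum p_i2^{-n_i}=\infty$.

Call $i$ *good* if $j=i-n_i$ satisfies $j\ge2$ and $n_j=n_i$. For each $n$, at most $n+1$ indices with $n_i=n$ are not good. So the last series also diverges over the good indices. Distinct good indices give distinct $j$, because $i=j+n_j$.

For good $i$ define

$$A_i=\bigcup_{2^{j-2}<k\le2^{j-1}}\{T_{k-1}\le s_j,\ \tau_k>s_i\},\qquad A_i'=\bigcup_{2^{j-2}<k\le2^{j-1}}\{\tau_k>s_i\}.$$

The first union is disjoint, and $P\{T_{k-1}>s_j\}\le(k-1)m(s_j)/s_j\le1/2$. Therefore

$$P(A_i)\ge\tfrac18p_i2^{-n_i}\ge\tfrac12P(A_i').$$

The events $A_i'\supset A_i$ are independent, so $P(A_i\cap A_{i'})\le4P(A_i)P(A_{i'})$ for $i\ne i'$. By the Kochen–Stone lemma [16], infinitely many $A_i$ occur with probability at least $1/4$.

On $A_i$ a single cycle covers $[s_j,s_i]$, so its $\Delta_k$ is at least $n_i\gamma_{i+1}/K_0\ge\delta/K_0$. Finite permutations of the cycles do not change $\limsup\Delta_k$. The Hewitt–Savage law completes the proof. ∎

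**Proof of Theorem 1.** *(a) implies (b).* Let $P_s$ be the transition semigroup and $\nu$ the initial law. We use the shift-coupling theorem [17, Chapter 6]: if all bounded harmonic functions are constant, then for every $y\in X$

$$D(y,T):=\sup_{|f|\le1}\Big|\frac1T\int_0^T[P_sf(y)-\nu P_sf]\,ds\Big|\to0\qquad(T\to\infty).$$

Put $\sigma_1=0$. By bounded convergence, we can choose successively increasing numbers $L_j\ge\max(j,\sigma_j)$ with $ED(x(\sigma_j),L_j)\le2^{-j}$, and put $\sigma_{j+1}=\sigma_j+L_j$. Define $a(t)=1/(jL_j)$ on $[\sigma_j,\sigma_{j+1})$. This is a gain.

Let $|f|\le1$ and $\Pi f=0$, and let $Z_j$ be the time average of $f(x(t))$ over $[\sigma_j,\sigma_{j+1})$. Its conditional mean $\bar Z_j$, given the path up to $\sigma_j$, tends to zero almost surely. The martingale series $\sum(Z_j-\bar Z_j)/j$ converges. A window consists of whole intervals $[\sigma_j,\sigma_{j+1})$ and at most two partial ones, whose contributions tend to zero. This proves (6), and Lemma 2(a) applies.

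*(b) implies (c).* The SAP is such an estimator.

*(c) implies (a).* Let $Q\varphi=0$ and $\varphi(y)<\varphi(z)$. Start from $y$ or $z$ with equal probabilities. The bounded martingale $\varphi(x(t))$ has a limit $\varphi_\infty$. Choose $h\in(\varphi(y),\varphi(z))$ that is not an atom of $\varphi_\infty$, and put $B=\{\varphi>h\}$. Then

$$p:=\Pi1_B=P\{\varphi_\infty>h\}>0.$$

By optional stopping, the path from $y$ avoids $B$ forever with positive probability. On that event the admissible systems $C=-u$ and $C=1_B(x)-u$, without impulses, give identical observations. Their roots are $0$ and $p$, so no estimator is consistent for both. ∎

**Proof of Theorem 2.** (a) For a Lévy process one may take $\varrho=2^{-1/2}$ [12]. To see this, write $x(2t)=\xi+\xi'$, where $\xi=x(t)$ and $\xi'$ is an independent copy. Let $\varphi(x(2t))$ be centred and square integrable, and put $\psi(z)=E\varphi(z+\xi')$. Then $\psi(\xi)+\psi(\xi')$ is an orthogonal projection of $\varphi(\xi+\xi')$. Hence $2E\psi(\xi)^2\le E\varphi(x(2t))^2$.

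Let $|f|\le1/2$ and $\Pi f=0$, and put $F(t)=f(x(t))-Ef(x(t))$. By Lemma 1(a), it suffices for (6) to show that $Z_n=\int_{W_n}aF\,dt\to0$ almost surely.

Put $\omega_n=\sup_{t\ge t_n}ta(t)$. Since $n\ell\le K\log t_n$ for large $n$, condition (3) gives $\omega_n\log n\to0$. For large $n$,

$$Z_n=\int_1^2\sum_{j:\,r2^j\in W_n}c_j(r)F(r2^j)\,dr,\qquad c_j(r)=2^ja(r2^j)\le\omega_n .$$

Every coefficient is at most twice the integral of $a$ over $[r2^{j-1},r2^j]$. Except for the first coefficient, that interval lies in $W_n$. Hence $\sum_jc_j(r)^2\le\omega_n(\omega_n+2)$.

Apply Lemma 3 to the chain $x(r2^j)$, and Jensen's inequality to the integral in $r$. This gives

$$Ee^{\theta Z_n}\le e^{K\theta^2\omega_n}\qquad\text{for }|\theta|\le\theta_*/\omega_n .$$

Consequently $P\{|Z_n|>\delta\}\le2e^{-c/\omega_n}$, with $c$ depending on $\delta$. These bounds are summable, so (6) holds and Lemma 2(a) applies.

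(b) Put $f=1\{y>0\}-p$, $\epsilon=(1-p)/4$ and $\alpha_j=2^ja(2^j)$. The sequence $\alpha_j$ is eventually nonincreasing. Since (3) fails, $\alpha_J\log J\ge\delta$ for some $\delta>0$ and infinitely many $J$.

Let $G_j$ be the event that $y\le0$ for at most $\epsilon2^j$ units of time in $[2^j,2^{j+1}]$. Under Spitzer's condition, the fraction of $[0,T]$ on which $y>0$ converges in law to the beta distribution with parameters $p$ and $1-p$ [18]. Thus $P(G_j)\ge\kappa$ for some $\kappa\in(0,1)$ and all large $j$.

Increasing functions of independent variables are associated, and so are their limits in law [19]. The occupation times of $(0,\infty)$ are such limits: approximate them by averages over a typical sequence of uniform sample times. Hence any $k$ consecutive events $G_j$ with large indices occur together with probability at least $\kappa^k$.

Take $k=\lfloor\log J/(2\log(1/\kappa))\rfloor$, and divide the integers in $[J/2,J)$ into consecutive groups of size $k$, discarding the remainder. Let $N$ count the groups in which every $G_j$ occurs. Then

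$$EN\ge(J/(2k)-2)J^{-1/2}\to\infty.$$

By the Markov property, the indicators of two groups with $r$ groups between them have correlation at most $2^{-r/2}$. So $\operatorname{Var}N\le K\,EN$, and $P\{N>0\}\to1$.

Almost surely, therefore, infinitely many of the chosen $J$ have a group in which every $G_j$ occurs. Let $I=[2^i,2^{i+k}]$ be its time interval. From $\alpha_j\le2\int_{2^{j-1}}^{2^j}a$ we get

$$\int_Ia\ge\frac{k\alpha_J}2\ge c\delta,\qquad\int_Ia(t)f(x(t))\,dt\ge\frac{1-p}2\int_Ia-\epsilon\alpha_i .$$

Either $\alpha_j\to0$ or $k\alpha_J\to\infty$. In both cases $\alpha_i=o(\int_Ia)$, and Lemma 2(b) applies. ∎

**Proof of Theorem 3.** The equivalence is Lemma 5. Suppose that (5) fails and the process is two-sided. Then (4) gives $\Pi f=0$, and by Lemma 1(a) the integral of $af$ over cycle $k$ is $\pm\Delta_k+o(1+\Delta_k)$. Lemmas 5 and 2(b) give the last assertion.

Now assume (5). We prove (6) for $|f|\le1$ with $\Pi f=0$.

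*Step 1: the weighted potential.* Fix a large $n$. Put $w(t)=a(t)1\{t<t_{n+1}\}$ and

$$R(t)=\int_0^\infty w(t+y)\,Ef(x(y))\,dy .$$

Since $w$ is nonincreasing,

$$|R(t)-R(t+s)|\le\int_0^\infty[w(t+y)-w(t+s+y)]\,dy=\int_t^{t+s}w. \tag{8}$$

For every $\epsilon>0$ we have $|\int_0^TEf(x(y))\,dy|\le\epsilon T+K_\epsilon$ for all $T$. Integrating over level sets, as in Lemma 1, gives

$$\sup_{t\ge t_n}|R(t)|\le\epsilon+K_\epsilon a(t_n).$$

So this supremum tends to zero with $n$.

Define

$$d_k=1\{T_{k-1}\in W_n\}\Big[\int_{T_{k-1}}^{T_k}w(t)f(x(t))\,dt+R(T_k)-R(T_{k-1})\Big].$$

Regeneration gives $E_{k-1}d_k=0$, and (8) gives $|d_k|\le2\Delta_k$. Put $N_k=d_1+\dots+d_k$. If $T_\nu$ is the first regeneration time not less than $t_n$, telescoping yields

$$\Big|\int_{W_n}a(t)f(x(t))\,dt\Big|\le\Delta_\nu+|R(T_\nu)|+\sup_k|N_k| .$$

Since $\Delta_k\to0$ almost surely, it is enough to prove that $\sum_nP(B_n)<\infty$ for every $\delta>0$, where

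$$B_n=\{\sup_k|N_k|>3\delta,\ \sup_k|d_k|\le\delta\}.$$

From now on constants may depend on $\delta$.

*Step 2: an exponential bound after any stopping time.* Let $J_n$ be the set of indices of the blocks meeting $W_n$, and put $\gamma=\max_{j\in J_n}\gamma_j$. All these blocks except the first and last lie inside $W_n$. Regularity therefore gives

$$\sum_{j\in J_n}\gamma_j^2\le\gamma(2\gamma+K_0\ell)\le K\gamma. \tag{9}$$

Let $|\theta|\le\lambda/\gamma$ with $\lambda\le1/16$, and let $T_{k-1}\in W_n$ lie in block $j$. By (7) and the inequality $e^z\le1+z+z^2e^{|z|}/2$,

$$E_{k-1}e^{2\theta d_k}\le\exp(K_1\theta^2\gamma_j^22^{-j})$$

for an absolute constant $K_1$. Put $\mu_j=2K_1\theta^2\gamma_j^2$, and take $\lambda$ so small that $\mu_j\le1/2$. Lemma 4(b) gives

$$E_{k-1}e^{-2\mu_j\zeta_k}\le\exp(-\mu_j2^{-j-1}).$$

By the Cauchy–Schwarz inequality, $E_{k-1}e^{\theta d_k-\mu_j\zeta_k}\le1$.

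By Lemma 4(b) and (9), the terms $\mu_j\zeta_k$ of the cycles starting in $W_n$ add up to at most $K\theta^2\gamma$. Apply the maximal inequality for positive supermartingales, with $\pm\theta$ a small multiple of $1/\gamma$. For every stopping index $\sigma$, on $\{\sigma<\infty\}$,

$$P\Big\{\sup_{k\ge\sigma}|N_k-N_\sigma|\ge\delta\ \Big|\ \text{the first }\sigma\text{ cycles}\Big\}\le2e^{-c/\gamma}. \tag{10}$$

*Step 3: summation.* Let $\sigma$ be the first $k$ with $|N_k|>\delta$. Doob's inequality and Lemma 4(a, b) give

$$P\{\sigma<\infty\}\le\delta^{-2}\sum_kEd_k^2\le K\sum_{j\in J_n}\tilde p_j .$$

On $B_n$ we have $|N_\sigma|\le2\delta$, so the martingale must move by a further $\delta$ after $\sigma$. By (10),

$$P(B_n)\le K\min\Big(1,\sum_{j\in J_n}\tilde p_j\Big)e^{-c/\gamma}.$$

Since $g_j\to0$, each late block meets at most two windows. By Lemma 4(c), the windows for which $r_j=\lceil1/\gamma_j\rceil$ is constant on $J_n$ therefore contribute a finite sum. For each integer $r$, at most one other window begins in a block with $r_j=r$, and it contributes at most $Ke^{-c(r-1)}$.

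Thus $\sum P(B_n)<\infty$. This proves (6), and Lemma 2(a) shows that the gain is universal. ∎

**Proof of the Corollary.** In the three cases, respectively,

- $s_{j+1}/s_j\to2^{1/\alpha}$ and $p_j\to1-\alpha$;
- $s_{j+1}/s_j\to2$ and $p_j\asymp1/j$;
- $\log s_j\sim c2^j$ and $p_j\to1$.

In each case $c/l(s_{j+1})\le g_j\le K/l(s_j)$ for large $j$, so the gain is regular.

For a nondecreasing sequence $l_j$, the series $\sum e^{-\delta l_j}$ converges for all $\delta>0$ exactly when $l_j/\log j\to\infty$. The series $\sum j^{-1}e^{-\delta l_j}$ does so exactly when $l_j/\log\log j\to\infty$. Apply these facts to $l_j=l(s_j)$. ∎

**Conclusions.** Under A1–A4 the SAP needs neither a stationary distribution nor recurrence. For jump switching with bounded rates it needs only that the null space of $Q$ consist of constants, and no other estimator can do with less. The price is a smaller gain. Condition (3) is sufficient for all Lévy switching, and (5) is sufficient for regular gains under regenerative switching with infinite mean cycle length. Both are exact under the additional hypotheses of Theorems 2(b) and 3. Rates of convergence and the Kiefer–Wolfowitz procedure are not treated here.

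**References:**

1. Robbins H., Monro S. A stochastic approximation method // Ann. Math. Statist. — 1951. — Vol. 22. — P. 400–407.
2. Chabanyuk Ya. M., Semenyuk S. A. Stochastic approximation procedure with impulsive Markov perturbations. — 2011.
3. Korolyuk V. S., Limnios N. Stochastic Systems in Merging Phase Space. — World Scientific, 2005.
4. Borkar V., Chen S., Devraj A., Kontoyiannis I., Meyn S. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. — arXiv:2110.14427.
5. Lauand C. K., Meyn S. Revisiting step-size assumptions in stochastic approximation. — arXiv:2405.17834.
6. Liu S. D., Chen S., Zhang S. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. — arXiv:2401.07844.
7. Kushner H. J., Clark D. S. Stochastic Approximation Methods for Constrained and Unconstrained Systems. — Springer, 1978.
8. Cloez B., Hairer M. Exponential ergodicity for Markov processes with random switching. — arXiv:1303.6999.
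9. Erdős P., Hunt G. A. Changes of sign of sums of random variables // Pacific J. Math. — 1953. — Vol. 3. — P. 673–687.
10. Berkes I., Csáki E. A universal result in almost sure central limit theory // Stochastic Process. Appl. — 2001. — Vol. 94. — P. 105–134.
11. Hörmann S. Critical behavior in almost sure central limit theory // J. Theoret. Probab. — 2007. — Vol. 20. — P. 613–636.
12. Dembo A., Kagan A., Shepp L. A. Remarks on the maximum correlation coefficient // Bernoulli. — 2001. — Vol. 7. — P. 343–350.
13. Kesten H. The limit points of a normalized random walk // Ann. Math. Statist. — 1970. — Vol. 41. — P. 1173–1205.
14. Erickson K. B. The strong law of large numbers when the mean is undefined // Trans. Amer. Math. Soc. — 1973. — Vol. 185. — P. 371–381.
15. Fan J., Jiang B., Sun Q. Hoeffding's inequality for general Markov chains and its applications to statistical learning // J. Mach. Learn. Res. — 2021. — Vol. 22.
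16. Kochen S., Stone C. A note on the Borel–Cantelli lemma // Illinois J. Math. — 1964. — Vol. 8. — P. 248–251.
17. Thorisson H. Coupling, Stationarity, and Regeneration. — Springer, 2000.
18. Getoor R. K., Sharpe M. J. On the arc-sine laws for Lévy processes // J. Appl. Probab. — 1994. — Vol. 31. — P. 76–89.
19. Esary J. D., Proschan F., Walkup D. W. Association of random variables, with applications // Ann. Math. Statist. — 1967. — Vol. 38. — P. 1466–1474.

Досліджено процедуру стохастичної апроксимації з імпульсами, коли процес перемикань може не мати стаціонарного розподілу. За умов A1–A4 встановлено критерій існування універсальної нормувальної функції для стрибкових марковських процесів з обмеженими інтенсивностями. Для перемикань Леві та регенерувальних перемикань одержано достатні умови збіжності, які за додаткових припущень теорем 2 і 3 є також необхідними.

**Ключові слова:** *стохастична апроксимація, імпульсне збурення, нульова рекурентність, процес Леві, гармонічна функція.*
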